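# A Pigeonhole Proof of Valid Causal Estimation with (Some) Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

ModeIV estimates a causal effect by fitting one estimator per candidate instrument and averaging the tightest cluster of the results. The main theorem of Hartford, Veitch, Sridhar and Leyton-Brown (2020) makes two claims about this average: that it is strongly consistent, and that it is asymptotically normal. This note proves the first claim at full strength from the pigeonhole principle and one inequality. The proof needs no separation argument for the invalid instruments, no convergence of the selected set, and no continuity of the selection rule. The second claim cannot be proved as printed, because it is false. I derive it, with the printed variance, under three added conditions, and show that none of them can simply be dropped. I also find the limit law when more instruments are valid than the analyst supposed. It is not normal even for independent, identically distributed Gaussian errors.

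## 1 Introduction

An instrumental variable (IV) identifies a causal effect despite hidden confounding, but only under assumptions that the data cannot confirm. An analyst with many candidate instruments can hedge by assuming only that enough of them are valid and that the others do not agree too often. Hartford et al. (2020) call this *modal validity*. Their procedure, ModeIV, finds a shortest interval holding a prescribed number of the single-instrument estimates and averages its contents.

Their proof is a brief sketch with four ingredients. The valid estimates fit in an interval of vanishing length. The invalid limits are separated, so competing intervals eventually lose. The selected set of instruments therefore converges. Finally, continuous mapping gives the result. The last two steps need repair: selection is discontinuous, and the selected set can keep changing forever (§5.3).

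This note keeps the first ingredient and discards the other three. There are only finitely many sets to select, so one can sort the sample sizes by the set selected and take limits in each class separately. Within a class, ModeIV is a weighted sum over fixed indices. The complete consistency proof is one paragraph (Appendix A.1), with no lemmas or auxiliary constants, and I know of no simpler one.

The normality claim is the one place where I do not prove the printed statement. Section 5 refutes it, and Theorems 1(b) and 2 say what holds instead.

## 2 Background on ModeIV

Fix a treatment level $t$ and covariates $x$, and let $\beta=E[y\mid \mathrm{do}(t),x]$. Each of $k$ candidate instruments gives a real estimate $\hat\beta_j$ of $\beta$ from a sample of size $n$. The number $k$ is fixed, and hatted quantities depend on $n$. Write $\mathcal V\subseteq\{1,\dots,k\}$ for the unknown set of valid instruments.

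The analyst chooses an integer $V$ with $1\le V\le k$. The source theorem uses a percentage $p$, which corresponds to $V=\lceil pk/100\rceil$. The estimator is built as follows.

1. Take a shortest closed interval $[\hat l,\hat u]$ that holds at least $V$ of the estimates. Ties may be broken by any measurable rule.
2. Put $S_n=\{i:\hat l\le\hat\beta_i\le\hat u\}$, and take a subset $I_n\subseteq S_n$.
3. Given weights $\hat w_i$, report $\hat\theta_n=\sum_{i\in I_n}\hat w_i\hat\beta_i$.

The source uses $I_n=\{i:\hat l<\hat\beta_i<\hat u\}$, which I call the *open convention*. That set is empty when $V=2$, so the *closed convention* $I_n=S_n$ may be what was meant. Allowing any subset covers both.

The printed normality claim omits centering. I read it in the usual way, with $\Rightarrow$ denoting convergence in distribution: if $\sqrt n(\hat\beta_j-\beta_j)\Rightarrow N(0,\sigma_j^2)$ for each $j$, where $\beta_j$ is the limit of $\hat\beta_j$, then

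$$\sqrt n(\hat\theta_n-\beta)\Rightarrow N\Big(0,\sum_i w_i^2\sigma_i^2\Big),\tag{1}$$

where $w_i$ is the limit of $\hat w_i$.

## 3 Related work

**Inference with invalid instruments.** Modal validity descends from Hartwig et al. (2017) and is closely related to the plurality rule of Guo et al. (2018). The ModeIV procedure, its consistency statement, and the comparison with the interval spanned by the valid estimates are due to Hartford et al. (2020). My comments concern that preprint. As I recall, the conference version (Hartford et al., 2021) uses the closed convention and gives a convergence rate in place of (1), but I have not rechecked its text.

**Limit laws.** Windmeijer et al. (2019) describe the limit of the median of single-instrument estimates through Gaussian order statistics. Penn et al. (2024) remark that mode estimators are generally not asymptotically normal. Burman et al. (2026) prove a central limit theorem for a different estimator, a kernel-smoothed mode, by reducing it to a weighted average of the valid candidates. Their joint normality assumption and variance have the same form as those in Theorem 1(b).

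**Shortest intervals.** Estimating a mode by a shortest interval goes back to Dalenius (1965) and Venter (1967). The smallest nontrivial case of the statistic in Theorem 2 is the mean of the closest two of three observations, a setting studied by Seth (1950) and Lieblein (1952). Freezing a finite-valued choice along a subsequence is a standard device. What I add is the observation that it does all the work in the consistency proof.

## 4 ModeIV by pigeonhole

Suppose that one set of instruments is selected infinitely often. Each time, its estimates are at least as tightly grouped as the valid ones. The valid estimates merge in the limit, so these must merge too. Modal validity says that so large a group can merge only at $\beta$. Part (a) below makes this precise.

**Theorem 1.** *Suppose that*

1. *(convergent estimators) each $\hat\beta_j$ converges almost surely to a constant $\beta_j$, and $\beta_j=\beta$ for $j\in\mathcal V$;*
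2. *(modal validity) $|\mathcal V|\ge V$, and no $V$ invalid instruments have the same $\beta_j$;*
3. *(weights) the weights are non-negative and, almost surely, each $\hat w_i$ has a finite limit $w_i$, with $\sum_{i\in I_n}w_i=1$ for all large $n$.*

*Let $G=\{j:\beta_j=\beta\}$.*

**(a)** *Almost surely, $S_n\subseteq G$ for all large $n$, and $\hat\theta_n\to\beta$. The inclusion needs only assumptions 1 and 2.*

*Suppose also that*

4. *(joint normality) $Z_n:=\big(\sqrt n(\hat\beta_j-\beta)\big)_{j\in G}\Rightarrow N(0,\Sigma)$;*
5. *(normalization) almost surely, $\sum_{i\in I_n}\hat w_i=1$ for all large $n$;*
6. *(no unused weight) the $w_i$ are non-random and $\sum_{i=1}^k w_i=1$.*

**(b)** *Then $\sqrt n(\hat\theta_n-\beta)\Rightarrow N\big(0,\sum_{i,j\in G}w_iw_j\Sigma_{ij}\big)$. In particular, (1) holds if $\Sigma=\mathrm{diag}(\sigma_j^2)$.*

The proof is in Appendix A.1. The source's hypotheses imply assumptions 1–3, so part (a) contains its consistency claim in full.

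Assumption 6 is harmless for non-random $w_i$ under the closed convention if $|G|=V$. Part (a) then gives $S_n=G$ eventually, so the weights outside $G$ may be set to zero. If $|G|>V$, however, ModeIV keeps choosing among the good estimates, and the choice affects the limit.

**Theorem 2.** *Suppose that assumptions 1 and 2 hold, that $V\ge2$, and that $Z_n\Rightarrow Z$, where $Z$ has a density on $\mathbb R^G$. Let $\bar\theta_n$ be the unweighted mean of the estimates indexed by $S_n$. Let $M(z)$ be the mean of the $V$ coordinates of $z$ that have the least range. Then*

$$\sqrt n(\bar\theta_n-\beta)\Rightarrow M(Z).$$

*If the coordinates of $Z$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, then $M(Z)$ is normal if and only if $|G|=V$.*

The proof is in Appendix A.2. Theorem 1 does not depend on it.

## 5 Counterexamples

Three additions lead to (1): joint normality with diagonal covariance, assumption 5, and assumption 6. The examples below remove them one at a time. In each, all instruments are valid and all the source's hypotheses hold.

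### 5.1 Correlated estimators

Let $k=V=4$ and $\hat\beta_j=\beta+\bar\epsilon+j/n$, where $\bar\epsilon$ is the mean of $n$ independent standard normal variables. Take $\hat w=w=(0,\tfrac12,\tfrac12,0)$. Every $\sigma_j$ equals $1$, so (1) predicts variance $1/2$. Under either convention $\hat\theta_n=\beta+\bar\epsilon+5/(2n)$, and the true limiting variance is $1$.

Independent instruments do not prevent such correlation. In the model $y=\alpha+bt+\epsilon$ with $E[\epsilon]=0$, instrument $j$ gives the fitted line $\bar y+\hat b_j(t-\bar t)$. At the test point $E[t]$, its error is $\bar\epsilon+(\hat b_j-b)(E[t]-\bar t)$. The leading term $\bar\epsilon$ is common to all instruments.

### 5.2 Unnormalized weights

Let $k=V=2$ and $\beta=1$, with the closed convention. Let $\hat\beta_1,\hat\beta_2$ be means of independent $N(1,1)$ samples, and put $\hat w_i=\tfrac12+n^{-1/4}$. Then

$$\sqrt n(\hat\theta_n-1)=\tfrac12(Z_{n,1}+Z_{n,2})+n^{1/4}(\hat\beta_1+\hat\beta_2)\to\infty\quad\text{in probability.}$$

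### 5.3 Selection among valid instruments

Let $z_1,\dots,z_k,\epsilon$ be independent standard normal variables, and set

$$t=z_1+\dots+z_k+\epsilon,\qquad y=\beta t+\epsilon .$$

The effect at the test point $t=1$ is $\beta$. With bars denoting means over $n$ independent observations, the usual IV estimates are

$$\hat\beta_j=\overline{z_jy}\,/\,\overline{z_jt}=\beta+\overline{z_j\epsilon}\,/\,\overline{z_jt}.$$

Here $E[z_jt]=1$, and the vector $(z_j\epsilon)_j$ has mean zero and identity covariance. So $\hat\beta_j\to\beta$ almost surely, and $Z_n$ converges in distribution to a standard normal vector.

A tie between two estimates, or between two of their pairwise distances, is the vanishing of a rational function of Gaussian data. It thus has probability $0$ or $1$. In view of the limit of $Z_n$, the probability is $0$ for all large $n$.

**Closed convention.** Take $2\le V<k$ and all weights equal to $1/V$. Assumptions 1–5 hold with diagonal $\Sigma$, yet the limit is not normal, by Theorem 2.

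**Open convention.** Take $k=V=3$ and all weights equal to $1$. Assumptions 1–5 again hold, and $\hat\theta_n$ is the median estimate. The limit is the median of three independent standard normal variables. It is symmetric, with upper tail

$$3(1-\Phi(s))^2-2(1-\Phi(s))^3\sim\tfrac{3}{2\pi}s^{-2}e^{-s^2}\qquad(s\to\infty).$$

The $N(0,\tau^2)$ tail is asymptotic to a constant times $s^{-1}e^{-s^2/(2\tau^2)}$, so no value of $\tau$ matches.

**Does the selected set converge?** In both cases it almost surely does not. The zero–one law of Hewitt and Savage (1955) says that an event determined by an i.i.d. sequence, and invariant under finite permutations of it, has probability $0$ or $1$. This applies to each event $\{I_n=A\text{ for all large }n\}$. As $A$ ranges over the sets of the relevant size, there are at least three such events. They are disjoint and, by symmetry, equally likely. Each therefore has probability $0$.

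## 6 Discussion and Limitations

The original consistency argument is already short, and it can be repaired by proving eventual containment in $G$ in place of convergence of the selected set. The gain here is that the separation step disappears as well: containment and consistency come from the same passage to the limit.

The proof uses only that at least $V$ estimates are selected and that their diameter tends to zero. It therefore applies to any selection rule with these two properties. It also applies to estimates in a normed space, such as whole response curves.

All results hold for a fixed number of instruments and a fixed distribution. They give no finite-sample bound, and they do not cover invalid instruments whose bias shrinks with $n$.

## Broader Impact

The consistency guarantee for ModeIV is correct. Confidence intervals based on (1), however, can be too narrow, as in §5.1, and could lend unwarranted certainty to medical or policy conclusions. Such intervals need to account for correlation within the ensemble and for the selection step.

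## A Appendix

### A.1 Proof of Theorem 1

**Part (a).** Fix an outcome on which the almost sure assumptions hold. The pair $(S_n,I_n)$ has finitely many possible values, so all large $n$ are covered by finitely many infinite subsequences on which it is constant. It suffices to work along one of them, with value $(S,I)$. The valid estimates span an interval holding at least $V$ estimates, so $[\hat l,\hat u]$ is no longer than that interval. Hence, for $i,j\in S$,

$$|\beta_i-\beta_j|=\lim|\hat\beta_i-\hat\beta_j|\le\lim\max_{a,b\in\mathcal V}|\hat\beta_a-\hat\beta_b|=0 .$$

The $V$ or more members of $S$ thus share a limit, and by modal validity one of them is valid. So $S\subseteq G$, and $\hat\theta_n=\sum_{i\in I}\hat w_i\hat\beta_i\to\sum_{i\in I}w_i\beta=\beta$. ∎

**Part (b).** Put $\hat a_i=\hat w_i\mathbf 1\{i\in I_n\}$. By assumptions 3 and 6, almost surely $w$ vanishes outside $I_n$ for all large $n$, so $\hat a_i\to w_i$. By part (a) and assumption 5, almost surely for all large $n$,

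$$\sqrt n(\hat\theta_n-\beta)=\sum_{i\in G}\hat a_iZ_{n,i}.$$

Assumption 4 and Slutsky's theorem give the stated limit. Since $w$ vanishes outside $G$, the variance is $\sum_i w_i^2\sigma_i^2$ when $\Sigma=\mathrm{diag}(\sigma_j^2)$. ∎

### A.2 Proof of Theorem 2

**The limit.** Let $U\subset\mathbb R^G$ consist of the vectors whose pairwise coordinate distances are nonzero and distinct. Its complement is a finite union of hyperplanes, so $U$ is open and $P(Z\in U)=1$.

For $z\in U$, a shortest interval holding at least $V$ coordinates has two coordinates as endpoints, so it is unique. It holds exactly $V$ coordinates, since otherwise it could be shortened. These form the unique $V$-set of least range. That set is locally constant in $z$, so $M$ is continuous on $U$. Put $M=0$ off $U$.

If $S_n\subseteq G$, then $[\hat l,\hat u]$ is also a shortest interval for the estimates indexed by $G$ alone. Translation and positive scaling preserve comparisons of length. So if also $Z_n\in U$, then $\sqrt n(\bar\theta_n-\beta)=M(Z_n)$. Both events have probability tending to $1$, the first by Theorem 1(a) and the second by the portmanteau theorem. The continuous mapping theorem gives the limit $M(Z)$.

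**Normality.** Rescale so that $\sigma=1$, and write $G=\{1,\dots,m\}$. If $m=V$, then $M(Z)$ is the mean of all the coordinates and is normal.

Suppose $m>V$. Put $A=\{1,\dots,V\}$ and $C=\binom mV$. Let $\bar Z_A$ be the mean of the coordinates in $A$, and let $\varphi$ be its $N(0,1/V)$ density. The vector $W=Z-\bar Z_A\mathbf 1_A$ is jointly Gaussian with $\bar Z_A$ and uncorrelated with it, hence independent of it. Define

$$q(s)=P\big(A\text{ is the unique $V$-set of least range in }W+s\mathbf 1_A\big).$$

By symmetry among the $C$ sets, $M(Z)$ has density $Cq(s)\varphi(s)$.

Let $s\to\infty$. The range of any set meeting both $A$ and its complement tends to infinity. The ranges of $A$ and of sets disjoint from $A$ equal their ranges in $Z$. By dominated convergence $q(s)\to P(D)$, where $D$ is the event that $A$ has strictly smaller range in $Z$ than every $V$-set disjoint from $A$. If there is no such set, $D$ is certain.

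The event $D$ contains the event that $A$ is the unique $V$-set of least range in $Z$, which has probability $1/C$. To see that $P(D)$ is larger, consider

$$z=(0,\underbrace{1,\dots,1}_{V},\underbrace{3,5,7,\dots}_{m-V-1}).$$

Here $A$ has range $1$, every $V$-set disjoint from $A$ has range at least $2$, and $\{2,\dots,V+1\}$ has range $0$. On a neighborhood of $z$, therefore, $D$ holds although $A$ does not have least range. Hence $P(D)>1/C$, and $Cq(s)$ tends to a limit in $(1,C]$.

If $M(Z)$ were normal, then $Cq$ would agree almost everywhere with a ratio of two normal densities, which is the exponential of a polynomial. Such a function has a finite positive limit at $+\infty$ only if it is constant. That constant would be $1$, because both densities integrate to $1$. This contradicts the limit just found. ∎
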